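# A SHORT PROOF OF THE ASYMPTOTIC KL DIVERGENCE FORMULA FOR DIFFUSION STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Towfic, Chen, and Sayed gave an asymptotic expression for the expected regularized KL divergence of a diffusion network with step-size $\mu/i$. We derive it from one contraction estimate, which compares every node with the sum of a noiseless gradient recursion and a linear recursion driven by bounded noise. The estimate covers all three step-size regimes, needs only second moments of the gradient noise, and uses no Jordan or Kronecker decomposition. The original statement requires some qualifications, and we show by examples that they cannot be omitted.

***Index Terms*—** diffusion adaptation, Kullback-Leibler divergence, excess risk, stochastic approximation.

## 1. INTRODUCTION AND RELATED WORK

When the nodes of a network fit a common likelihood model to streaming data, the quality of a node's estimate can be measured by its expected regularized Kullback-Leibler (KL) divergence from the best model. We write $\mathrm{ER}_k(i)$ for this quantity at node $k$ and time $i$. For the diffusion strategy with step-size $\mu/i$, Theorem 1 of Towfic, Chen, and Sayed [1] asserts that

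$$\mathrm{ER}_k(i)\sim \tfrac12\,p^{\mathsf T}L_i\,p+\Theta(i^{-2\lambda_{\min}\mu}),\tag{1}$$

where $p$ is the Perron vector of the combination matrix and $L_i$ is an explicit diagonal matrix.

No proof is included in [1]. The only proof we know is that of the companion article [2], whose final version treats the regime $2\lambda_{\min}\mu>1$. It assumes fourth moments of the noise, a Hölder noise covariance, and Hessians that are Lipschitz at the optimizer. It relies on fourth-moment bounds for the iterates, a Kronecker-weighted mean-square analysis of the network error, the Jordan form of the combination matrix, and Gamma function estimates.

In this work, we replace that analysis by two short lemmas. The main point is to evaluate the Taylor remainder along an explicit comparison process, and not along the iterates. The comparison process is driven by truncated noise, so its higher moments are easy to bound. The iterates enter only through the fact that a gradient step is a contraction.

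Statement (1) is not true word for word. The symbol $\lambda_{\min}$ has two meanings in [1], and it matters whether they agree. When $2\lambda_{\min}\mu\le1$, the Hessians must be slightly better than continuous. When $2\lambda_{\min}\mu<1$, the last term need not be positive. We state the theorem with these points settled, and Section 4 gives the counterexamples. No hypothesis is added in the setting from which [1] draws its conclusions, namely its data model with $2\mu$ times the strong convexity constant exceeding one.

Among related results, [3] proves a central limit theorem for adaptation-diffusion algorithms, and [4] bounds the mean-square error and transient time of distributed stochastic gradient descent. For a single node, [5] obtains distributional or almost sure limits in all three regimes and shows that differentiability of the mean field does not suffice in the two slower ones. These results do not give the expectation in (1).

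Several of our ingredients are standard. The separation of the network average from the disagreement appears in [3, 4], product estimates such as (13) go back to [6], and comparison with a linear recursion is used in [5, 7]. Truncation of martingale differences is classical, as is the numerical analyst's device of measuring the defect of an approximate solution and propagating it by stability. Our contribution is to combine them so that a single second-moment inequality gives the theorem.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_q=(\mathbb E\|x\|^q)^{1/q}$ for random $x$. The letter $C$ denotes constants that may change from line to line. They never depend on time or on the parameters $\varepsilon,K,n$ introduced in Section 3.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

Node $k\in\{1,\dots,N\}$ has a risk $J_k:\mathbb R^M\to\mathbb R$, its expected regularized negative log-likelihood. As in [1, 2], the risks share a minimizer $w^o$ and a Hessian at that point, $H=\Phi\Lambda\Phi^{\mathsf T}$. Here $\Phi$ is orthogonal with columns $\phi_m$, $\Lambda=\mathrm{diag}\{\lambda_1,\dots,\lambda_M\}$, and $\lambda_{\min}=\min_m\lambda_m$. The regularized KL divergence at $w$ equals $J_k(w)-J_k(w^o)$, so

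$$\mathrm{ER}_k(i)=\mathbb E\,J_k(w_{k,i-1})-J_k(w^o).\tag{2}$$

Starting from fixed vectors $w_{k,0}$, the diffusion strategy computes

$$\psi_{k,i}=w_{k,i-1}-\frac{\mu}{i}\big(\nabla J_k(w_{k,i-1})+v_{k,i}\big),\qquad w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\psi_{\ell,i},\tag{3}$$

where $v_{k,i}=v_{k,i}(w_{k,i-1})$ is the gradient noise. Let $\mathcal H_i$ be the history of the estimates up to time $i$. The first three assumptions are those of [1].

**Assumption 1.** *For $\mathcal H_{i-1}$-measurable $w$,*

$$\mathbb E\{v_{k,i}(w)\mid\mathcal H_{i-1}\}=0,\qquad \mathbb E\|v_{k,i}(w)\|^2\le C\,(1+\mathbb E\|w-w^o\|^2).\tag{4}$$

*The noise is uncorrelated across nodes, meaning $\mathbb E\,v_{k,i}v_{\ell,i}^{\mathsf T}=0$ for $k\ne\ell$, and the limits $R_{v,k}=\lim_i\mathbb E\,v_{k,i}(w^o)v_{k,i}(w^o)^{\mathsf T}$ exist.* ■

**Assumption 2.** *Each $J_k$ is of class $C^2$, and for some $\underline\lambda>0$ and all $w$,*

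$$\underline\lambda I\le\nabla^2J_k(w)\le\lambda_{\max}I.\tag{5}$$

■

In [1], the constant $\underline\lambda$ is also called $\lambda_{\min}$. We keep the two apart. By Assumption 2, the nondecreasing function

$$\omega(t)=\max_k\ \sup_{\|w-w^o\|\le t}\|\nabla^2J_k(w)-H\|\tag{6}$$

is bounded and tends to zero as $t\to0$.

**Assumption 3.** *The matrix $A=[a_{\ell k}]$ is nonnegative, its columns sum to one, and $a_{kk}>0$. Every node can be reached from every other node along edges of positive weight.* ■

By the Perron-Frobenius theorem, there is a unique $p$ with $Ap=p$ and $\sum_kp_k=1$, and its entries are positive.

The matrices $R_{v,k}$ describe the noise at $w^o$, whereas (3) uses the noise at the iterates. The link between the two is implicit in [1], and we record it in the form that we use.

**Assumption 4.** *If $w_{k,i}\to w^o$ in mean square, then $\mathbb E\,v_{k,i}v_{k,i}^{\mathsf T}\to R_{v,k}$ and the variables $\|v_{k,i}\|^2$ are uniformly integrable.* ■

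**Example 1 (Assumption 4 is automatic in the data model of [1]).** Suppose the data are i.i.d. over time, and the stochastic gradient is $\nabla Q(w)$ for a sample loss $Q$ that is convex and differentiable in $w$. Let $G$ be the maximum of $\|\nabla Q\|$ over the $2M$ points $w^o\pm\phi_m$. It is square integrable by (4).

Let $\|w-w^o\|\le1/(2\sqrt M)$. One of these points, $w'$, satisfies $\nabla Q(w)^{\mathsf T}(w'-w^o)\ge\|\nabla Q(w)\|/\sqrt M$. By convexity,

$$\frac{\|\nabla Q(w)\|}{2\sqrt M}\le\nabla Q(w)^{\mathsf T}(w'-w)\le\nabla Q(w')^{\mathsf T}(w'-w)\le2G.$$

A differentiable convex function has a continuous gradient. Dominated convergence therefore shows that $\delta(w)=\mathbb E\|v_{k,i}(w)-v_{k,i}(w^o)\|^2$ tends to zero as $w\to w^o$. Also $\delta(w)\le C(1+\|w-w^o\|^2)$, so mean-square convergence of the iterates implies $\mathbb E\,\delta(w_{k,i-1})\to0$.

Thus $v_{k,i}$ differs from the identically distributed sequence $v_{k,i}(w^o)$ by a term that vanishes in mean square, and Assumption 4 follows. Adding independent i.i.d. noise to the gradients, as in the simulation of [1], does not affect the argument. ■

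## 3. ASYMPTOTIC BEHAVIOR OF THE KL DIVERGENCE

The diagonal matrix $L_i$ of [1] has entries

$$\{L_i\}_{k,k}=\mu^2\sum_{m=1}^M\lambda_m\alpha_m(i)\,\phi_m^{\mathsf T}R_{v,k}\phi_m,\tag{7}$$

where

$$\alpha_m(i)=\begin{cases}\dfrac{1}{(2\lambda_m\mu-1)\,i},&2\lambda_m\mu>1,\\[2mm] \dfrac{\log i}{i},&2\lambda_m\mu=1,\\[2mm] \dfrac{{}_3F_2(1,1,1;2-\lambda_m\mu,2-\lambda_m\mu;1)}{\Gamma(2-\lambda_m\mu)^2}\,i^{-2\lambda_m\mu},&2\lambda_m\mu<1.\end{cases}\tag{8}$$

Hence

$$p^{\mathsf T}L_ip=\mu^2\sum_m\lambda_m\tau_m\alpha_m(i),\qquad \tau_m=\sum_kp_k^2\,\phi_m^{\mathsf T}R_{v,k}\phi_m.\tag{9}$$

Call the noise *nondegenerate* if $\tau_m>0$ for some $m$ with $\lambda_m=\lambda_{\min}$.

**Theorem 1 (Asymptotic KL divergence).** *Let Assumptions 1–4 hold, together with any one of the following:*

- *(a) $\underline\lambda=\lambda_{\min}$, as in the notation of [1];*
- *(b) $2\underline\lambda\mu>1$;*
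- *(c) for some $q>2$ with $q\underline\lambda\mu>1$,*

$$\mathbb E\|v_{k,i}\|^q\le C\,(1+\mathbb E\|w_{k,i-1}-w^o\|^q).\tag{10}$$

*If $2\lambda_{\min}\mu\le1$, assume also that*

$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty.\tag{11}$$

*Then, at every node $k$,*

$$\mathrm{ER}_k(i)=\tfrac12\,p^{\mathsf T}L_ip+\begin{cases}o(1/i),&2\lambda_{\min}\mu>1,\\ o(\log i/i),&2\lambda_{\min}\mu=1,\\ O(i^{-2\lambda_{\min}\mu}),&2\lambda_{\min}\mu<1.\end{cases}\tag{12}$$

*In the last case, $\mathrm{ER}_k(i)=\Theta(i^{-2\lambda_{\min}\mu})$ if the noise is nondegenerate.*

For nondegenerate noise, the first two cases are exactly (1), because its last term is then negligible. In the third case both terms of (1) have the same order, and the theorem gives that order from above and below. Some noise is needed for a lower bound, since a noiseless network started at $w^o$ stays there. Condition (11) holds for Hölder continuous Hessians, and so for linear regression and for logistic regression with features of finite third moment.

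We prove the theorem under (a) or (b), and then reduce (c) to the same argument. From now on, translate so that $w^o=0$ and $J_k(0)=0$, and put $\beta=\underline\lambda\mu$. Taking logarithms shows that, whenever $\sum_t|\gamma_t|<\infty$,

$$\prod_{t=j+1}^i\Big(1-\frac ct+\gamma_t\Big)=(1+o(1))\Big(\frac ji\Big)^c\quad\text{as }j\to\infty,\text{ uniformly in }i\ge j.\tag{13}$$

For a network vector $x=(x_1,\dots,x_N)$, set

$$\|x\|^2=\sum_kp_k\|x_k\|^2,\qquad \bar x=\sum_kp_kx_k.$$

We identify $\mathbb R^M$ with the network vectors whose entries are all equal. Then $\bar x$ is the orthogonal projection of $x$ onto this subspace. Let $w_i,\psi_i,v_i$ collect the quantities in (3).

**Lemma 1 (Convergence and agreement).** *For every $0<\theta<\min\{\beta,1/2\}$,*

$$\|w_i\|_2=O(i^{-\theta}),\qquad\|w_i-\bar w_i\|_2=O(1/i).\tag{14}$$

*Proof.* Let $(\mathcal Ax)_k=\sum_\ell a_{\ell k}x_\ell$. This map fixes vectors with equal entries. Since $Ap=p$, it preserves $\bar x$ and satisfies

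$$\|x\|^2-\|\mathcal Ax\|^2=\sum_{k,\ell}p_ka_{\ell k}\|x_\ell-(\mathcal Ax)_k\|^2\ge0.$$

As $a_{kk}>0$, equality forces $x_\ell=x_k$ along every edge, and hence $x=\bar x$. By compactness, $\|\mathcal Ax-\bar x\|\le\rho\|x-\bar x\|$ for some $\rho<1$.

For $i\ge\mu\lambda_{\max}$, the map $x\mapsto x-(\mu/i)\nabla J_k(x)$ fixes $0$ and is $(1-\beta/i)$-Lipschitz by (5). The noise is conditionally centered, so

$$\|w_i\|_2^2\le\|\psi_i\|_2^2\le(1-\beta/i)^2\|w_{i-1}\|_2^2+Ci^{-2}\big(1+\|w_{i-1}\|_2^2\big).\tag{15}$$

By (13), $\|w_i\|_2^2\le C\sum_{j\le i}(j/i)^{2\beta}j^{-2}=O(i^{-2\theta})$.

It follows that $\|\psi_i-w_{i-1}\|_2\le C/i$. Therefore $\|w_i-\bar w_i\|_2\le\rho\|w_{i-1}-\bar w_{i-1}\|_2+C/i$, which gives the second bound. ■

Averaging (3) with the weights $p_k$ gives one recursion in $\mathbb R^M$:

$$\bar w_i=T_i(\bar w_{i-1})-\frac\mu i(\bar v_i+d_i),\qquad T_i(x)=x-\frac\mu i\big(Hx+r_i(x)\big),\tag{16}$$

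where

$$r_i(x)=r(x)=\sum_kp_k\nabla J_k(x)-Hx,\qquad d_i=\sum_kp_k\big(\nabla J_k(w_{k,i-1})-\nabla J_k(\bar w_{i-1})\big).$$

We shall use three properties of this recursion.

- **(P1)** For large $i$, the map $T_i$ is Lipschitz with constant $\kappa_i=1-c/i+\gamma_i$, where $\sum|\gamma_i|<\infty$ and either $c=\lambda_{\min}\mu$ or $1/2<c\le\lambda_{\min}\mu$.
- **(P2)** $r_i(0)=0$ and $\|r_i(x+x')-r_i(x)\|\le\omega(\|x\|+\|x'\|)\,\|x'\|$.
- **(P3)** $d_i$ is $\mathcal H_{i-1}$-measurable and $\sum_i\|d_i\|_2^2<\infty$.

Under (a) or (b), (P1) holds with $c=\beta$ and $\gamma_i=0$. Property (P2) follows from (6), and (P3) from (5) and (14). We allow $\gamma_i\neq0$ and a time-dependent $r_i$ only for the sake of case (c).

We now build the comparison process. By (16), $\bar v_i$ is $\mathcal H_i$-measurable. By Lemma 1 and Assumptions 1 and 4, the variables $\|\bar v_i\|^2$ are uniformly integrable and $\mathbb E(\phi_m^{\mathsf T}\bar v_i)^2\to\tau_m$. Fix $\varepsilon\in(0,1)$, choose $K\geq1$ with $\mathbb E\|\bar v_i\|^2\mathbf 1_{\{\|\bar v_i\|>K\}}\le\varepsilon^2$ for all $i$, and put

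$$\xi_i=\bar v_i\mathbf 1_{\{\|\bar v_i\|\le K\}}-\mathbb E\{\bar v_i\mathbf 1_{\{\|\bar v_i\|\le K\}}\mid\mathcal H_{i-1}\}.$$

These are martingale differences with $\|\xi_i\|\le2K$, $\|\xi_i\|_2\le C$, and $\|\bar v_i-\xi_i\|_2\le\varepsilon$.

From a large time $n$ onward, run a noiseless recursion and a linear one:

$$u_n=\bar w_n,\quad u_i=T_i(u_{i-1});\qquad z_n=0,\quad z_i=\Big(I-\frac\mu iH\Big)z_{i-1}-\frac\mu i\xi_i.\tag{17}$$

The second has the explicit solution

$$\phi_m^{\mathsf T}z_i=-\mu\sum_{j=n+1}^i\frac{\pi_m(j,i)}{j}\,\phi_m^{\mathsf T}\xi_j,\qquad\pi_m(j,i)=\prod_{t=j+1}^i\Big(1-\frac{\lambda_m\mu}t\Big).\tag{18}$$

Define

$$S_i=\Big(\sum_{j=n+1}^ij^{2c-2}\Big)^{1/2},\qquad\sigma_i=i^{-c}S_i.$$

By (13), $\pi_m(j,i)\le C(j/i)^c$. Consequently,

$$\|u_i\|_2\le C(n/i)^c\|\bar w_n\|_2,\qquad\|z_i\|_2\le C\sigma_i,\qquad\|z_i\|_4\le CK\sigma_i.\tag{19}$$

The first bound uses (P1) and $T_i(0)=0$. The second uses orthogonality of the terms in (18). The third follows by integrating the Azuma-Hoeffding inequality [8]: a sum $X$ of real martingale differences bounded in absolute value by constants $b_j$ satisfies $\mathbb P(|X|>t)\le2\exp(-t^2/(2\sum b_j^2))$.

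**Lemma 2 (Comparison).** *For every sufficiently large $n$ and every node $k$,*

$$\limsup_{i\to\infty}\ \sigma_i^{-1}\|w_{k,i}-u_i-z_i\|_2\le C\varepsilon.\tag{20}$$

*Proof.* Fix $\eta>0$ with $3\eta<\min\{\beta,c,1/2\}$. By (14) and (19), $\|u_i\|_2+\|z_i\|_2\le Ci^{-3\eta}$. Chebyshev's inequality gives $\mathbb P(\|u_i\|+\|z_i\|>i^{-\eta})\le Ci^{-4\eta}$. Since $\omega$ is bounded,

$$\big\|\omega(\|u_i\|+\|z_i\|)\big\|_4\le C\omega_i,\qquad\text{where }\omega_i=\omega(i^{-\eta})+i^{-\eta}\to0.\tag{21}$$

Let $e_i=\bar w_i-u_i-z_i$, so that $e_n=0$. Subtracting (17) from (16),

$$\begin{aligned}e_i={}&T_i(\bar w_{i-1})-T_i(u_{i-1}+z_{i-1})\\&-\frac\mu i\big[r_i(u_{i-1}+z_{i-1})-r_i(u_{i-1})+d_i\big]-\frac\mu i(\bar v_i-\xi_i).\end{aligned}$$

By (P2), (19), (21), and the Cauchy-Schwarz inequality, the bracket has $L^2$ norm at most $f_i=CK\omega_{i-1}\sigma_{i-1}+\|d_i\|_2$. The last term is orthogonal to the others, which are $\mathcal H_{i-1}$-measurable. Hence

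$$\|e_i\|_2^2\le\Big(\kappa_i\|e_{i-1}\|_2+\frac{\mu f_i}{i}\Big)^2+\frac{\mu^2\varepsilon^2}{i^2}.\tag{22}$$

If nonnegative numbers satisfy $E_n=0$ and $E_i^2\le(E_{i-1}+F_i)^2+G_i^2$, then induction and the triangle inequality in the plane give $E_i\le\sum_{n<j\le i}F_j+(\sum_{n<j\le i}G_j^2)^{1/2}$. Apply this to $E_i=\|e_i\|_2/(\kappa_{n+1}\cdots\kappa_i)$ and use (13):

$$i^c\|e_i\|_2\le C\Big(\varepsilon S_i+\sum_{j=n+1}^ij^{c-1}\|d_j\|_2+K\sum_{j=n+1}^{i}\frac{\omega_jS_j}{j}\Big).\tag{23}$$

The first sum is at most $S_i(\sum_{j>n}\|d_j\|_2^2)^{1/2}$. By (P3), this is at most $\varepsilon S_i$ when $n$ is large. For the last term there are two cases.

- If $2c>1$, then $S_j=\Theta(j^{c-1/2})$ as $j\to\infty$. Since $\omega_j\to0$, the term is $o(S_i)$.
- If $2c\le1$, then $c=\lambda_{\min}\mu$, so (11) applies and gives $\sum_j\omega_j/j<\infty$. Since $S_j\le S_i$, the term is at most $\varepsilon S_i$ when $n$ is large.

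Thus $\limsup_i\|e_i\|_2/\sigma_i\le C\varepsilon$. Finally, $\sigma_i^2\ge1/(Ci)$ for $i\ge2n$, so (14) gives $\|w_{k,i}-\bar w_i\|_2=o(\sigma_i)$. ■

*Proof of Theorem 1 under (a) or (b).* The shift of index in (2) does not affect the conclusions, so we estimate $\mathbb EJ_k(w_{k,i})$. Take $n$ large enough that also $|\mathbb E(\phi_m^{\mathsf T}\xi_j)^2-\tau_m|\le C\varepsilon$ for $j>n$. Then (18) gives

$$\mathbb E(\phi_m^{\mathsf T}z_i)^2=\mu^2\big(\tau_m+O(\varepsilon)\big)\sum_{j=n+1}^i\frac{\pi_m(j,i)^2}{j^2}.\tag{24}$$

Suppose first that $2\lambda_{\min}\mu\ge1$. Then $2c\ge1$, so $S_i\to\infty$ and $\|u_i\|_2=o(\sigma_i)$. By Lemma 2, $\|w_{k,i}-z_i\|_2\le C\varepsilon\sigma_i$ for large $i$. By (5) and (6),

$$\big|J_k(x)-\tfrac12z^{\mathsf T}Hz\big|\le\lambda_{\max}(\|x\|+\|z\|)\|x-z\|+\omega(\|z\|)\|z\|^2.$$

Taking expectations and using (19) and (21), we obtain for large $i$

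$$\Big|\mathbb EJ_k(w_{k,i})-\tfrac12\sum_m\lambda_m\mathbb E(\phi_m^{\mathsf T}z_i)^2\Big|\le C(\varepsilon+K^2\omega_i)\,\sigma_i^2.\tag{25}$$

The series $\sum_jj^{2\lambda_m\mu-2}$ diverges for every $m$. By (13), the sum in (24) is therefore asymptotic to

$$i^{-2\lambda_m\mu}\sum_{j\le i}j^{2\lambda_m\mu-2}\sim\alpha_m(i).$$

Both $\sigma_i^2$ and $\alpha_m(i)$ are at most $C/i$ if $2\lambda_{\min}\mu>1$, and at most $C\log i/i$ if $2\lambda_{\min}\mu=1$. Substitute (24) into (25) and compare with (9). Letting $i\to\infty$ and then $\varepsilon\to0$ proves the first two cases of (12).

Suppose now that $2\lambda_{\min}\mu<1$. Then $c=\lambda_{\min}\mu$ and $\sigma_i=\Theta(i^{-c})$ for fixed $n$. By (5), $\mathbb EJ_k(w_{k,i})$ lies between two positive multiples of $\|w_{k,i}\|_2^2$, which is $O(i^{-2c})$ by (19) and (20). Since $p^{\mathsf T}L_ip=O(i^{-2c})$ as well, the third case of (12) follows.

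For the lower bound, note that $u_i$ is $\mathcal H_n$-measurable and hence orthogonal to $z_i$. Choose $m$ with $\lambda_m=\lambda_{\min}$ and $\tau_m>0$. For small $\varepsilon$ and large $i$, (13), (20), and (24) give

$$\|w_{k,i}\|_2\ge\|z_i\|_2-C\varepsilon\sigma_i\ge\Big(\frac\mu2\sqrt{\tau_m-C\varepsilon}-C\varepsilon\Big)\sigma_i.$$

The coefficient is positive once $\varepsilon$ is small enough. ■

*Proof of Theorem 1 under (c).* It suffices to rewrite (16) so that (P1)–(P3) hold. If $\mathbb E\{V\mid U\}=0$, Taylor's formula for $\|\cdot\|^q$ and Hölder's inequality give

$$\|U+V\|_q^q\le\|U\|_q^q+C\big(\|U\|_q^{q-2}\|V\|_q^2+\|V\|_q^q\big)\le\big(\|U\|_q^2+C\|V\|_q^2\big)^{q/2}.$$

This is the familiar 2-smoothness of $L^q$ (cf. [9]). With (10), it shows that (15) holds in the $L^q$ norm. Thus $\|w_i\|_q=O(i^{-\theta})$ for every $\theta<\min\{\beta,1/2\}$. By (c), we can choose such a $\theta$ and some $\nu>0$ with $q\theta-\nu(q-2)>1$.

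Let $P_i$ be the projection onto the ball of radius $i^{-\nu}$ about $0$. In (16), take $r_i=r\circ P_i$ and add $r(\bar w_{i-1})-r_i(\bar w_{i-1})$ to $d_i$. The added term has mean square at most

$$C\,\mathbb E\|\bar w_{i-1}\|^2\mathbf 1_{\{\|\bar w_{i-1}\|>i^{-\nu}\}}\le Ci^{\nu(q-2)-q\theta},$$

so (P3) still holds. So does (P2), because $P_i$ is nonexpansive and fixes $0$.

For large $i$, the new map $T_i$ has Lipschitz constant at most $1-\lambda_{\min}\mu/i+\mu\,\omega(i^{-\nu})/i$. If $2\lambda_{\min}\mu>1$, this gives (P1) with any $c\in(1/2,\lambda_{\min}\mu)$. Otherwise (11) gives (P1) with $c=\lambda_{\min}\mu$. ■

The value of the hypergeometric constant in (8) played no role above, because the last term of (1) has at least the same order. For quadratic risks the two terms can be separated exactly.

**Proposition 1 (Quadratic risks).** *Let Assumptions 1–3 hold with quadratic $J_k$, and let $a=\lambda_{\min}\mu<1/2$. Then $\mathrm{ER}_k(i)=\frac12p^{\mathsf T}L_ip+(B+o(1))\,i^{-2a}$, where*

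$$B=\frac{\lambda_{\min}}2\sum_{m:\lambda_m=\lambda_{\min}}\Big[\frac{(\phi_m^{\mathsf T}\bar w_0)^2}{\Gamma(1-a)^2}+\mu^2\sum_{j\ge1}g_j\big(\mathbb E(\phi_m^{\mathsf T}\bar v_j)^2-\tau_m\big)\Big],\qquad g_j=\frac{\Gamma(j)^2}{\Gamma(j+1-a)^2}.$$

*Proof.* Here $r=0$ and $d_i=0$, so (16) is linear and

$$\mathbb E(\phi_m^{\mathsf T}\bar w_i)^2=\pi_m(0,i)^2(\phi_m^{\mathsf T}\bar w_0)^2+\mu^2\sum_{j=1}^i\frac{\pi_m(j,i)^2}{j^2}\,\mathbb E(\phi_m^{\mathsf T}\bar v_j)^2.$$

By (13) and (14), the modes with $\lambda_m>\lambda_{\min}$ and the disagreement contribute $o(i^{-2a})$. For the remaining modes,

$$\pi_m(j,i)=\frac{\Gamma(j+1)}{\Gamma(j+1-a)}\cdot\frac{\Gamma(i+1-a)}{\Gamma(i+1)},$$

and the second factor is asymptotic to $i^{-a}$. Finally, $\sum_jg_j={}_3F_2(1,1,1;2-a,2-a;1)/\Gamma(2-a)^2$ by the definition of the hypergeometric series. ■

For additive noise of constant covariance, the inner series in $B$ vanishes. Then (1) holds to the letter, with a positive last term, precisely when the averaged initial error has a component in the eigenspace of $\lambda_{\min}$. In particular, the $O$ in (12) cannot be replaced by $\Theta$ in general.

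## 4. EXAMPLES

The following examples satisfy Assumptions 1–3 and violate (1). In each, $N=M=\mu=1$ and $w^o=0$.

**Example 2 (Conditions (a)–(c)).** Let $0<b<a$ and $2b\le1$. Take a smooth even $J$ with $J''(0)=a$, $b\le J''\le a$, and $J''=b$ outside $[-1,1]$. Thus $\lambda_{\min}=a$ and $\underline\lambda=b$. Let $w_0=0$, and let the noise be additive, symmetric, and i.i.d. with finite variance.

Since $|J'(w)-bw|\le a$, induction shows that $w_i$ stays within $D=a/b$ of the linear process

$$-\sum_{j\le i}c_jv_j,\qquad c_j=\frac1j\prod_{t=j+1}^i\Big(1-\frac bt\Big)\ge\frac1i.$$

Let $f(x)=\max\{|x|-D,0\}^2$, so that $w_i^2\ge f(\sum_jc_jv_j)$. Consider the disjoint events on which $j$ is the only index with $|c_jv_j|>D$. On each, the other terms remain symmetric and can be removed by Jensen's inequality. For large $i$, those terms are all at most $D$ in magnitude with probability at least $1/2$, because $\sum_jc_j^2\to0$. Hence

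$$\mathbb Ew_i^2\ge\frac12\sum_{j\le i}\mathbb Ef(c_jv_j)\ge\frac18\,\mathbb E\big\{v_1^2\mathbf 1_{\{|v_1|>2Di\}}\big\}\sum_{j\le i}c_j^2.\tag{26}$$

Choose the noise so that $\mathbb E\{v_1^2\mathbf 1_{\{|v_1|>t\}}\}=\Theta((\log t)^{-1/2})$. The right side of (26) has order $i^{-2b}/\sqrt{\log i}$ if $2b<1$, and $\sqrt{\log i}/i$ if $2b=1$. Both contradict (1). So, with only second moments, (a) and (b) cover every pair $(\underline\lambda\mu,\lambda_{\min}\mu)$ for which the result can hold in general.

Similarly, suppose $q>2$, $qb<1$, and $2a>1$. Take $\mathbb P(|v_1|>t)=t^{-s}$ for $t\ge1$, with $q<s<1/b$. Then (10) holds, but $\mathbb Ef(c_1v_1)$ is at least of order $i^{-sb}\gg1/i$. The threshold in (c) therefore cannot be lowered. The case $q=4$ shows that [2, Theorem 2] also needs a condition on $\underline\lambda$. ■

**Example 3 (Condition (11)).** Let $0<a\le1/2$ and $J'(w)=w\,(a+h(|w|))$, where $h(t)=(\log(e+1/t))^{-1/2}$ and $h(0)=0$. Then $J$ is $C^2$ and $\underline\lambda=\lambda_{\min}=a$. Use additive i.i.d. standard Gaussian noise, and put $U_i=i^{2a}\mathbb Ew_i^2$. By (15), $U_i=O(\log i)$. Since $w^2h(|w|)\ge h(1/i)(w^2-i^{-2})$, squaring the recursion gives

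$$U_i\le(1+Ci^{-2})U_{i-1}-\frac{2h(1/i)}{i}U_{i-1}+Ci^{2a-2}.$$

Summing, we get $\sum_{j\le i}h(1/j)U_{j-1}/j=O(\sum_{j\le i}j^{2a-2})$. This excludes $U_i=\Theta(1)$ when $a<1/2$, and $U_i=\Theta(\log i)$ when $a=1/2$. Thus (1) fails. See [5, Appendix C] for the corresponding phenomenon in limit theorems. ■

**Example 4 (Assumption 4).** Outside the data model of Example 1, both parts of Assumption 4 are needed.

For the covariance, take $J(w)=w^2/2$, $w_0=1$, and i.i.d. standard Gaussians $s_i$. Let $v_i(0)=s_i$ and $v_i(w)=2s_i$ for $w\ne0$. The risk is asymptotic to $2/i$, whereas (1) predicts $1/(2i)$.

For uniform integrability, take a smooth even $J$ with $J''\ge3/4$, $J''(0)=2$, and $J'(w)=w$ for $|w|\ge1$. Let $w_0=v_1=0$. For $j\ge2$, let the $v_j$ be independent, equal to $\pm j^3$ with probability $j^{-6}/2$ each and zero otherwise. Their variance is one, so (1) predicts $1/(3i)$. For each $j$ with $\sqrt i\le j\le i$, the probability that $v_j$ is the only nonzero noise term up to time $i$ is at least $0.98\,j^{-6}$. In that event $|w_i|=j^3/i$. Summing over $j$ gives $\mathbb EJ(w_i)\ge(0.49-o(1))/i$. ■
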